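# Nearly Optimal Composable Summaries and Streaming Algorithms for Power Means in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The power mean of a point set in $\mathbb R^d$ is the center that minimizes the sum of $z$-th powers of the distances. For $z=2$ it is the centroid, and the centroid of a union can be computed from one vector per part. We ask how much must be kept of each part for the other powers, in particular for the geometric median ($z=1$), if we want a $(1+\varepsilon)$-approximation for the union.

Strong coresets achieve this with $\tilde O(\varepsilon^{-2})$ points, and a weighted subset of the input needs $\Omega(\varepsilon^{-1})$ points even if there is only one part. We show that the right answer is $\tilde\Theta(\varepsilon^{-1/2})$ vectors. For every $z\ge1$ we give a deterministic composable summary of $\tilde O(d/\sqrt\varepsilon)$ bits. Up to polylogarithmic factors, this is optimal for the geometric median in every dimension, and for every $z\neq2$ once $d\ge\varepsilon^{-1/2}$.

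We also give a polynomial time algorithm that reads the points once, in arbitrary order, and uses space $\tilde O(d/\sqrt\varepsilon+\mathrm{poly}(1/\varepsilon))$. In high dimensions this is again optimal up to polylogarithmic factors.

## 1 Introduction

A large data set is seldom available all at once. It may be spread over machines, or arrive over time and be too large to store. The usual remedy has two steps:

- Summarize each part without looking at the others.
- Solve the problem from the summaries.

The cost of this approach is the size of a summary. We study it for power means. Given a multiset $A\subset\mathbb R^d$ and a power $z\geq 1$, we want a center $c$ with
$$\mathrm{cost}(A,c):=\sum_{p\in A}\|p-c\|^z\le(1+\varepsilon)\cdot\mathrm{OPT}(A),\qquad \mathrm{OPT}(A):=\min_m\mathrm{cost}(A,m).$$

Cohen-Addad, Saulpic & Schwiegelshohn (2021) consider two kinds of summary for this problem. A *weak* coreset preserves the optimum, and a *strong* coreset preserves the cost of every center. Their offline construction has size $\tilde O(\varepsilon^{-2})$ under either guarantee.

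Neither guarantee matches what the two steps above require. The power mean of a part is a weak coreset of size one, but it is not enough once other parts are added. Strong coresets survive unions, but they preserve cost values that we never asked for. Only for $z=2$ is the situation clear, since the size and centroid of each part suffice. This suggests the following question.

*How much must be remembered about a point set in order to find the power mean of its union with data not yet seen?*

A *composable summary* maps each multiset to a bit string, so that a $(1+\varepsilon)$-approximation for $A_1\cup\dots\cup A_k$ can be computed from the strings of $A_1,\dots,A_k$, for any $k$. To count bits, we assume that there are at most $n$ points in total, all in $\{-\Delta,\dots,\Delta\}^d$. The power $z$ is a constant, and $\tilde O$ hides powers of $\log(nd\Delta/\varepsilon)$. We prove the following.

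**Theorem 1.** *For every $z\ge1$ and every $d$, the power mean problem has a deterministic composable summary of $\tilde O(d/\sqrt\varepsilon)$ bits.*

For $z=1$ and $z\ge3$, the known coresets and uniform samples take $\tilde O(d\varepsilon^{-2})$ bits in high dimensions. Theorem 1 replaces the dependency on $\varepsilon$ by its fourth root.

No weighted subset of the input can do as well. If $A=\{e_1,\dots,e_n\}$, any affine combination of $k$ input points costs at least $(n-k)(1+1/k)^{z/2}$, whereas the origin costs $n$. For large $n$, such a subset therefore needs $\Omega(1/\varepsilon)$ points.

Theorem 1 bounds only the size of the summary, and its construction uses exhaustive search. In high dimensions we reach the same size efficiently, even in a stream.

**Theorem 2.** *For every $z\ge1$, there is an algorithm that reads the points once in arbitrary order and returns a $(1+\varepsilon)$-approximate power mean with probability at least $9/10$. It stores $\tilde O(d/\sqrt\varepsilon+\mathrm{poly}(1/\varepsilon))$ words and runs in polynomial time.*

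One might hope that powers close to 2 behave almost like the centroid. They do not.

**Theorem 3.** *Suppose Alice holds $A$ and sends one message to Bob, who holds $B$ and must output a $(1+\varepsilon)$-approximation for $A\cup B$ with probability at least $2/3$. Let $\varepsilon$ be sufficiently small, and let $n$ and $\Delta$ be sufficiently large polynomials in $d/\varepsilon$.*

1. *If $z\ne2$ and $d\ge\varepsilon^{-1/2}$, the message needs $\Omega(d/\sqrt\varepsilon)$ bits.*
2. *If $z=1$ and $d\geq 1$ is arbitrary, it needs $\Omega\big(d/\sqrt{\varepsilon\log\varepsilon^{-1}}\big)$ bits.*

The message may be a composable summary or the memory of a streaming algorithm, so the bound applies to both. Some condition on $d$ is necessary in the first item, because for even $z$ the $d^{O(z)}$ moments of degree at most $z$ form an exact summary.

### 1.1 Techniques

We summarize gradients rather than costs. Gradients add under unions, and where the objective is curved, a relative gradient error of $\eta$ loses only a factor $1+O(\eta^2)$. Sampling would achieve error $\eta=\sqrt\varepsilon$ with $\eta^{-2}$ points. We gain a second square root by taking only about $1/\eta$ points and then recording the queries on which this sample is wrong. In a suitable Hilbert space, the error of the sample has squared norm $\eta$, and each correction removes $\eta^2$ of it. Hence $1/\eta$ corrections suffice. For $z>1$, this is essentially the whole proof.

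The geometric median is harder. If the points are close to a line, the objective has almost no curvature along it, and a gradient error of $\eta$ can cost $\eta$. This can happen at many scales, with a different line at each. We therefore cut the input into pieces that are either very cheap or far from every line. There may be $1/\eta$ pieces, each with error $\eta^2\cdot\mathrm{OPT}$, so we cannot simply add the errors. Instead, we make the error of a piece decay with its distance from the query, and we cut so that no query is close to many pieces.

The streaming algorithm cannot afford to search for wrong queries. It uses the fact that the optimum $m$ is the average of the points under the weights $\|p-m\|^{z-2}$. Random features turn these unknown weights into a linear function, so the weighted sum becomes a matrix-vector product. A low rank sketch of the matrix yields a subspace of dimension $\tilde O(1/\sqrt\varepsilon)$ that contains a good center. A coreset of a random projection of the input then locates that center.

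### 1.2 Related Work

**Coresets and Sampling for Power Means:** Woodruff & Yasuda (2024) improved the sample bound of Cohen-Addad et al. (2021) to $\tilde O(\varepsilon^{-2})$ for $z=1$, $\tilde O(\varepsilon^{-1})$ for $1<z<2$, and $\tilde O(\varepsilon^{1-z})$ for $z>2$. For $z=1$, see also Cohen et al. (2016). Stable coresets are another notion between weak and strong ones, and for the median they require $\tilde\Theta(\varepsilon^{-2})$ uniform samples (Carmel et al. (2026)).

In low dimensions, the median has strong coresets of size $\tilde O(\sqrt d/\varepsilon)$ (Huang et al. (2023)), and the optimal size for constant $d$ is $\tilde\Theta(\varepsilon^{-d/(d+1)})$ (Afshani & Schwiegelshohn (2024)). Thus the exponent $1/2$ was known on the line, and strong coresets lose it already in the plane. Searching for a center in the span of few points goes back to Bădoiu et al. (2002), and $\tilde O(1/\varepsilon)$ input points suffice for this (Shyamalkumar & Varadarajan (2007)).

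**Sketching and Communication:** Composable coresets were introduced by Indyk et al. (2014). Zhu et al. (2024) show that storing the cost function of $k\ge2$ centers takes $\Omega(d\varepsilon^{-2})$ bits in high dimensions. Gopalan et al. (2025) study the estimation of averages of a bounded kernel up to error $\eta$. In general this takes communication proportional to $\eta^{-2}$ with one message and to $\eta^{-1}$ with two. We obtain $\eta^{-1}$ with one message because our kernels factor through a Hilbert space.

**Tools:** Lemma 3 combines Maurey's sampling argument (see Pisier (1981)) with a greedy correction as in Frieze & Kannan (1999). Its rate is familiar from the duality gap of the Frank-Wolfe method (Clarkson (2010)). Rings are due to Chen (2009), and random Fourier features to Rahimi & Recht (2007). Lemma 8 is the shrinking argument of Liberty (2013) and Mroueh et al. (2017). Ghashami et al. (2016) combined shrinking with random features for kernel PCA.

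### 1.3 Organization

Section 2 describes the routine that compresses gradients. Section 3 uses it to build composable summaries, and Section 4 gives the streaming algorithm. All proofs, including the lower bound, are in the appendices.

### 1.4 Preliminaries

Let $L=\log(2nd\Delta/\varepsilon)$. Constants may depend on $z$, and $\tilde O$ hides factors $L^{O(1)}$. We set $0^0=1$, and we take the gradient of $\|c-p\|^z$ at $c=p$ to be $0$. Distinct input points have distance at least 1. We use a standard notion from convex analysis.

**Definition 1.** *A vector $g$ is a $\beta$-subgradient of $F$ at $c$ if $F(c')\ge F(c)+\langle g,c'-c\rangle-\beta$ for all $c'\in\mathbb R^d$.*

When functions are added, both the vectors $g$ and the errors $\beta$ add. Let $\mathbb G=[-\Delta,\Delta]^d\cap(\frac1N\mathbb Z)^d$ for a sufficiently large integer $N=2^{O(L)}$.

**Lemma 1.** *Suppose the string of each multiset $A$ determines, for every $c\in\mathbb G$, an $(\varepsilon\cdot\mathrm{cost}(A,c))$-subgradient of $\mathrm{cost}(A,\cdot)$ at $c$. With $\tilde O(d)$ further bits, these strings form a composable summary with approximation factor $1+O(\varepsilon)$.*

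Both constructions write the weight $t^{z-2}$ as a mixture of Gaussians. We denote the total variation of a signed measure $\nu$ by $\|\nu\|$.

**Lemma 2.** *Let $0<\rho\le S$ and $0<\zeta\le1/2$, with $\log(S/(\rho\zeta))=O(L)$. There is a signed measure $\nu$ on $[0,\infty)$ such that $K(t)=\int e^{-\theta^2t^2/2}\,d\nu(\theta)$ satisfies the following.*

1. *$K(t)=(1\pm\zeta)\,t^{z-2}$ for $t\in[\rho,S]$, and $|K(t)|\le\tilde O(\rho^{z-2})$ for $t\in[0,\rho]$.*
2. *$\|\nu\|\le\tilde O(\rho^{z-2}+S^{z-2})$ and $\int\min(S,1/\theta)\,d|\nu|(\theta)\le\tilde O(S^{z-1})$.*

## 2 Gradient Compression Routine

Let $X,Y$ be finite sets and let $\kappa:X\times Y\to\mathbb R$. The factorization norm $\gamma_2(\kappa)$ is the least $\Gamma$ such that $\kappa(x,y)=\Gamma\langle\Phi(x),\Psi(y)\rangle$ for maps $\Phi,\Psi$ into the unit ball of a Hilbert space. It is a norm, and tensoring factorizations shows that it is submultiplicative under entrywise products.

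**Lemma 3.** *Fix $\kappa$ and an integer $k\ge1$. Every nonempty multiset $B$ of elements of $X$ has a string of $O(k\log(2|X||Y|))$ bits that determines $\frac1{|B|}\sum_{x\in B}\kappa(x,y)$ up to an additive error $\gamma_2(\kappa)/k$, for all $y\in Y$.*

We apply this to the directional derivatives of $\|c-p\|^z$. By also storing the centroid exactly, we gain two orders of decay at distant queries, which the median will need.

**Lemma 4.** *Let $B$ be a multiset of input points within distance $r$ of an input point $o$, where $r^2\le2^{O(L)}$ is a positive integer. Let $2^{-O(L)}\le\lambda\le1$. There is a string of $\tilde O(d/\lambda)$ bits that determines, for every $c\in\mathbb G$, a vector $g$ with*
$$\|g-\nabla\mathrm{cost}(B,c)\|\le\lambda\,|B|\,r^2\,(r+\|c-o\|)^{z-3}.$$

## 3 Composable Summaries

**Powers Above One** Here gradient errors are always squared.

**Lemma 5.** *Let $z>1$ and $\lambda\le1/2$. If $\|g-\nabla\mathrm{cost}(A,c)\|\le\lambda\sum_{p\in A}\|p-c\|^{z-1}$, then $g$ is an $(O(\lambda^2)\,\mathrm{cost}(A,c))$-subgradient of $\mathrm{cost}(A,\cdot)$ at $c$.*

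It then suffices to apply Lemma 4 to $O(L)$ rings around a suitable input point.

**The Geometric Median** Now let $z=1$, $\mathrm{OPT}=\mathrm{OPT}(A)>0$ and $\eta=\sqrt\varepsilon/\mathrm{poly}(L)$. Let $h=O(L)$ be an integer with $(2/3)^h\cdot2\Delta\sqrt d<1$, and set $\tau=1/(9h)$. For $B\subseteq A$ with diameter $r_B$, define
$$k_B=\sqrt{\frac{|B|\,r_B}{\eta^2\,\mathrm{OPT}}}.$$
We call $B$ *cheap* if $k_B\le1$. We call it *fat* if, for every line, at least $\tau|B|$ points of $B$ have distance at least $\tau r_B/4$ from that line.

**Lemma 6.** *$A$ can be partitioned into pieces, each cheap or fat, such that $\sum_B(1+k_B)\le\tilde O(1/\eta)$ and, for every $c\in\mathbb R^d$,*
$$\sum_{B:\,r_B>0}\frac{r_B}{r_B+\mathrm{dist}(c,B)}\le O(L^4).$$

A cheap piece is replaced by one of its points. A fat piece has enough curvature to absorb the error of Lemma 4.

**Lemma 7.** *Every piece $B$ with $r_B>0$ has a string of $\tilde O(d(1+k_B))$ bits that determines, for every $c\in\mathbb G$, a $\beta$-subgradient of $\mathrm{cost}(B,\cdot)$ at $c$ with*
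$$\beta=4\eta^2\,\mathrm{OPT}\cdot\frac{r_B}{r_B+\mathrm{dist}(c,B)}.$$

Theorem 1 follows by summing over the pieces.

## 4 Streaming Algorithm and Analysis

We store matrices with the following sketch, where $\|\cdot\|$ is the operator norm.

**Lemma 8.** *Let $T=\sum_t x_t\phi_t^\top$ arrive one term at a time, with $x_t\in\mathbb R^d$ and $\phi_t\in\mathbb R^{d'}$. Using $O(\ell(d+d'))$ words, we can maintain a matrix $\hat T$ of rank less than $\ell$ with $\|T-\hat T\|\le\frac1\ell\sum_t\|x_t\|\|\phi_t\|$.*

Set $\eta=\sqrt\varepsilon/\mathrm{poly}(L)$, $\ell=\lceil1/\eta\rceil$ and $s=\ell^2$. Let $\Pi$ be a Johnson-Lindenstrauss map with distortion $1\pm\eta$ and $\tilde O(\eta^{-2})$ rows. Let $\Pi'$ be an independent one with $\tilde O(\varepsilon^{-2}/\eta)$ rows.

For each pair of powers of two $1\le\rho\le S\le16\Delta\sqrt d$, take $\nu$ from Lemma 2 for the range $[\rho/16,2S]$ and $\zeta=\eta$. Independently draw $\theta_1,\dots,\theta_s$ from $|\nu|/\|\nu\|$ and standard Gaussian vectors $\omega_1,\dots,\omega_s$. These define the unit vectors
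$$\phi_{\rho,S}(p)=s^{-1/2}\big(\cos(\theta_j\langle\omega_j,\Pi p\rangle),\ \sin(\theta_j\langle\omega_j,\Pi p\rangle)\big)_{j\le s}\in\mathbb R^{2s}.$$

---
**Algorithm 1** Streaming Algorithm for Power Means

---
1. For each $0\le i\le\log_2 n$, choose a uniform position in $\{1,\dots,2^i\}$. Let $o_i$ be the point that arrives at this position.
2. When the $t$-th point $p$ arrives, make it an *anchor* with probability $\min(1,CL/(\eta t))$, for a large constant $C$. Every $o_i$ also becomes an anchor on arrival.
3. Let $q$ be the current anchor nearest to $p$, and let $x_p=p-q$. If $x_p=0$, skip Steps 4 and 5.
4. Let $i=\lfloor\log_2t\rfloor$. Round $\|x_p\|$ and $\|p-o_i\|$ up to powers of two $\rho$ and $R$. The *group* of $p$ is $(i,\rho,R)$.
5. For each power of two $S\in[R,16\Delta\sqrt d]$, add $x_p\,\phi_{\rho,S}(p)^\top$ to the sketch $\hat T_{i,\rho,R,S}$ of Lemma 8.
6. Insert $\Pi'p$ into a streaming strong coreset $\Omega$.
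7. At the end, let $V$ be the span of all anchors and all columns of all sketches. Return an approximate minimizer of $\mathrm{cost}(\Omega,\Pi'c)$ over $c\in V$.
---

We must show that $V$ contains a good center. In the analysis, $n$ is the length of the stream. Fix an optimal center $m$, and write $D_p=\|p-m\|$ and $M_y=\sum_pD_p^y$. Thus $M_0=n$ and $M_z=\mathrm{OPT}$. Let $P$ be the orthogonal projection onto $V^\perp$.

Call $p$ *bad* if $D_p<\|x_p\|/4$, and *good* otherwise. The features may give a bad point the wrong weight, but such points matter little.

**Lemma 9.** *With probability at least $0.99$, the following hold.*

1. *At least $n/2$ points satisfy $D_p\ge\|Pm\|$.*
2. *$\sum_{p\ \mathrm{bad}}\|x_p\|^y\le O(L\eta)\,M_y$ for all $y\in[0,z]$.*

The next lemma says that the correctly weighted sum of the good points nearly lies in $V$. Terms with $x_p=0$ are read as zero.

**Lemma 10.** *With probability at least $0.96$, the conclusions of Lemma 9 hold and*
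$$\Big\|\sum_{p\ \mathrm{good}}D_p^{z-2}\,Px_p\Big\|\le\tilde O(\eta)\,M_{z-1}.$$

**Lemma 11.** *In the event of Lemma 10, the point $m-Pm\in V$ costs at most $(1+\tilde O(\eta^2))\,\mathrm{OPT}$.*

The features need to be accurate only at the single point $m$, which does not depend on the random choices. This is why no union bound over centers is needed.

## 5 Conclusion and Future Work

Up to polylogarithmic factors, composing high dimensional power means takes one vector per part for $z=2$, and $\varepsilon^{-1/2}$ vectors for every other power. Unlike the sample complexity, this exponent does not grow with $z$.

We have not optimized the logarithmic factors or the additive term of Theorem 2. Can a polynomial time algorithm avoid that term altogether? The optimal size for $z>1$ and $d<\varepsilon^{-1/2}$ also remains open, as does the effect of deletions.

## A Proofs for the Preliminaries

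*Proof of Lemma 1.* Each part also stores one of its points and whether all its points coincide. If the union has only one distinct point, we output it. Otherwise, its cost function $F$ has minimum $\mathrm{OPT}\ge2^{1-z}$, attained at a point $m$ of the cube $[-\Delta,\Delta]^d$.

Summing over the parts gives an $\varepsilon F(c)$-subgradient $g(c)$ of $F$ at every $c\in\mathbb G$. Taking $c'=c+g/\|g\|$ in Definition 1 shows that $\|g(c)\|\le G$ for some $G=2^{O(L)}$ that does not depend on $N$.

Let $D$ be the diameter of the cube. Starting anywhere in the cube, let $\hat c_t$ be the point of $\mathbb G$ nearest to $c_t$, and let $c_{t+1}$ be the projection of $c_t-\frac D{G\sqrt T}g(\hat c_t)$ onto the cube. Expanding $\|c_{t+1}-m\|^2$ and telescoping gives $\frac1T\sum_{t\le T}\langle g(\hat c_t),c_t-m\rangle\le DG/\sqrt T$. By Definition 1,
$$(1-\varepsilon)\,\frac1T\sum_{t\le T}F(\hat c_t)\le\mathrm{OPT}+\frac{DG}{\sqrt T}+\frac{G\sqrt d}N.$$
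For large $T$ and $N$, the right side is at most $(1+\varepsilon)\mathrm{OPT}$. By convexity, the average of the $\hat c_t$ is a $(1+O(\varepsilon))$-approximation. $\square$

*Proof of Lemma 2.* For $z=2$, take a unit mass at $0$. Below, $C$ is a large constant.

Let $1\le z<2$. Put $\Theta=C\sqrt L/\rho$ and $a^{-1}=\int_0^\infty e^{-u^2/2}u^{1-z}du$, and let $\nu$ have density $a\theta^{1-z}$ on $[0,\Theta]$. For $t\ge\rho$,
$$K(t)=t^{z-2}\cdot a\int_0^{\Theta t}e^{-u^2/2}u^{1-z}du=(1\pm\zeta)\,t^{z-2}.$$
Everywhere we have $|K|\le\|\nu\|=O(\Theta^{2-z})=\tilde O(\rho^{z-2})$. In the last integral of the lemma, the range $\theta\le1/S$ contributes $O(S^{z-1})$. On the remaining range $\theta^{1-z}\le S^{z-1}$, so it contributes $O(S^{z-1}\log(S\Theta))$.

Let $z>2$. Put $y=z-2$ and $f(u)=\min(|u|,1)^y$. The function $1-f$ is even, compactly supported and absolutely continuous, and its derivative lies in $L_b(\mathbb R)$ for some $b\in(1,2]$. By the Hausdorff-Young and Hölder inequalities, its Fourier transform is integrable. Hence $f(u)=\int\cos(\theta u)\,d\nu_0(\theta)$ for a signed measure on $[0,\infty)$ with $\|\nu_0\|=O(1)$.

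With $U=CS\sqrt L$ and a standard Gaussian $\xi$, define
$$K(t)=\frac{\mathbb E\min(t|\xi|,U)^y}{\mathbb E|\xi|^y}=\frac{U^y}{\mathbb E|\xi|^y}\int e^{-\theta^2t^2/(2U^2)}\,d\nu_0(\theta).$$
The first expression lies in $[(1-\zeta)t^y,t^y]$ for all $t\le S$, which gives item 1. The second is a mixture with $\|\nu\|=O(U^y)=\tilde O(S^{z-2})$, which gives item 2. $\square$

## B Gradient Compression Routine

*Proof of Lemma 3.* Scale so that $\gamma_2(\kappa)=1$, and fix a factorization known to both encoder and decoder. Let $\mu$ be the average of $\Phi$ over $B$. We have to approximate $\langle\mu,\Psi(y)\rangle$.

The average of $\Phi$ over $k$ independent samples from $B$ has expected squared distance at most $1/k$ from $\mu$. So we can record $k$ elements whose average $v$ satisfies $\|\mu-v\|^2\le1/k$.

While there are $y\in Y$ and $\sigma\in\{\pm1\}$ with $\sigma\langle\mu-v,\Psi(y)\rangle>1/k$, we record $(y,\sigma)$ and add $\sigma\Psi(y)/k$ to $v$. Each step decreases $\|\mu-v\|^2$ by more than $2/k^2-1/k^2$, so there are at most $k$ steps. The decoder rebuilds $v$ and answers $\langle v,\Psi(y)\rangle$. $\square$

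*Proof of Lemma 4.* We may assume that $1/\lambda\geq 2$ is an integer. We store $1/\lambda$, $o$, $r^2$, $|B|$ and $\sum_{p\in B}p$. Then we translate and scale so that $o=0$ and $r=1$.

Let $X$ be the set of possible input points in the unit ball. Let $Y$ be the set of pairs $(c,a)$, where $c$ is a point of the rescaled grid and $a$ lies in a fixed $1/2$-net of the unit sphere. Both sets have size $2^{O(dL)}$. Define
$$\kappa(p;c,a)=\|c-p\|^{z-2}\langle c-p,a\rangle,$$
with value $0$ if $c=p$.

It suffices to determine the average of $\kappa(\cdot\,;c,a)$ over $B$ up to $O(\lambda)(1+\|c\|)^{z-3}$. Indeed, this average is $\langle\nabla\mathrm{cost}(B,c),a\rangle/(z|B|)$. Since $\|x\|\le2\max_a\langle x,a\rangle$ for all $x$, any $g$ consistent with all the estimates has the claimed error, after rescaling $\lambda$ by a constant. We treat near and far queries separately.

**Near queries, $\|c\|\le4$.** Every distance $\|c-p\|$ is $0$ or lies in $[1/(Nr),5]$. Take $K$ from Lemma 2 for this range and $\zeta=\lambda$. The kernel $\tilde\kappa=K(\|c-p\|)\langle c-p,a\rangle$ differs from $\kappa$ by $O(\lambda)$ in every entry. It equals $\int\kappa^\theta\,d\nu(\theta)$, where
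$$\kappa^\theta=\langle c-p,a\rangle\,e^{-\theta^2\|c-p\|^2/2}.$$
The first factor has factorization norm at most 5. The second has norm at most 1, being a positive definite kernel with unit diagonal. So $\gamma_2(\kappa^\theta)\le5$.

For a standard Gaussian vector $\omega$, integration by parts gives $\theta\kappa^\theta=\mathbb E[\langle\omega,a\rangle\sin(\theta\langle\omega,c-p\rangle)]$. This is the $L_2$ inner product of the unit vectors
$$\big(\cos\theta\langle\omega,p\rangle,\ \sin\theta\langle\omega,p\rangle\big)\quad\text{and}\quad\langle\omega,a\rangle\big(\sin\theta\langle\omega,c\rangle,\ -\cos\theta\langle\omega,c\rangle\big).$$
So also $\gamma_2(\kappa^\theta)\le1/\theta$. Lemma 2 now gives $\gamma_2(\tilde\kappa)=\tilde O(1)$, and we apply Lemma 3 with $k=\tilde O(1/\lambda)$.

**Far queries, $\|c\|>4$.** Write $u=1/\|c\|$ and $v=uc$. Expanding in powers of $u$,
$$\kappa=\|c\|^{z-1}\big(1-2u\langle p,v\rangle+u^2\|p\|^2\big)^{z/2-1}\big(\langle v,a\rangle-u\langle p,a\rangle\big)=\|c\|^{z-1}\sum_{j\ge0}u^j\kappa_j.$$
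The kernels $\langle p,v\rangle$, $\|p\|^2$, $\langle v,a\rangle$ and $\langle p,a\rangle$ all have norm at most 1. Hence $\gamma_2(\kappa_j)\le b_j$, where
$$\sum_jb_ju^j=(1+u)\sum_i\Big|\binom{z/2-1}{i}\Big|(2u+u^2)^i.$$
This series converges at $u=1/4$.

The kernels $\kappa_0$ and $\kappa_1$ are affine in $p$, so their averages over $B$ are known exactly. The remainder is $\|c\|^{z-3}\kappa'$, where $\kappa'=\sum_{j\ge2}u^{j-2}\kappa_j$. Since $u\le 1/4$ depends only on $c$, we have $\gamma_2(\kappa')\le\sum_{j\ge2}4^{2-j}b_j=O(1)$. We apply Lemma 3 to $\kappa'$ with $k=1/\lambda$. $\square$

## C Proof of Theorem 1

*Proof of Lemma 5.* Let $f(x)=\|x\|^z$. Its convex conjugate $f^*$ is a multiple of $\|\cdot\|^{z/(z-1)}$. By the definition of $f^*$, the vector $\nabla f(x)+e$ is a $\beta$-subgradient of $f$ at $x$ for
$$\beta=f^*(\nabla f(x)+e)-f^*(\nabla f(x))-\langle x,e\rangle.$$
Since $x=\nabla f^*(\nabla f(x))$, this is a second order Taylor remainder of $f^*$.

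If $\|x\|=1$ and $\|e\|\le\lambda$, the relevant segment lies in the annulus with radii $z\pm1/2$. The Hessian of $f^*$ is bounded there, so $\beta=O(\lambda^2)$. By homogeneity, $\|e\|\le\lambda\|x\|^{z-1}$ implies $\beta=O(\lambda^2)\|x\|^z$ for every $x$.

Now split $g-\nabla\mathrm{cost}(A,c)$ among the points in proportion to $\|p-c\|^{z-1}$, and sum these bounds. $\square$

*Proof of Lemma 6.* **Splitting a set.** Suppose $B$ has diameter $r>0$ and is not fat. Take a line that witnesses this, and set aside the fewer than $\tau|B|$ points at distance at least $\tau r/4$ from it. The projections of the other points onto the line lie in an interval that we identify with $[0,r]$.

The middle third of this interval contains $1/(3\tau)$ disjoint intervals $[x,x+\tau r)$. One of them receives at most $3\tau|B|$ points, and we set these aside as well. Let $B_1$ and $B_2$ be the points to its left and right. Their diameters are at most $x+\tau r/2$ and $r-x-\tau r/2$. Therefore
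$$r_{B_1}+r_{B_2}\le r,\qquad r_{B_1},r_{B_2}\le\tfrac23r,\qquad\mathrm{dist}(B_1,B_2)\ge\tau r,\tag{1}$$
and at most $4\tau|B|$ points were set aside.

**One tree.** Let $R\subseteq A$ satisfy $|R|r_R\le8\,\mathrm{OPT}$. Split it recursively, dropping empty sets and stopping at sets that are cheap or fat. A set at depth $h$ has diameter less than 1, hence 0, and is cheap. So the tree has depth at most $h$, and at most $4\tau h|R|<|R|/2$ points are set aside.

Consider any family of nodes, none an ancestor of another. Their sizes sum to at most $|R|$, and by (1) their diameters sum to at most $r_R$. By Cauchy-Schwarz, their values $k_B$ sum to at most $\sqrt8/\eta$. Inner nodes have $k_B>1$, so each depth contains at most $\sqrt8/\eta$ of them. It follows that $\sum(1+k_B)=O(h/\eta)$ over the leaves.

Now fix $c$ and walk down from the root, always moving to the child nearest to $c$. At a node of diameter $r$, the other child (if any) has distance at least $\tau r/2$ from $c$, by (1). The leaves below that child have total diameter at most $r$, so they contribute at most $2/\tau$ to the second sum of the lemma. The leaf where the walk ends contributes at most 1. The whole tree thus contributes at most $1+2h/\tau=O(L^2)$.

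**All of $A$.** Let $q$ be the input point nearest to an optimal center, so that $\mathrm{cost}(A,q)\le2\,\mathrm{OPT}$. The copies of $q$ form one cheap piece. The other points fall into $O(L)$ rings $\{p:2^{i-1}<\|p-q\|\le2^i\}$. Every subset $R$ of a ring satisfies $|R|r_R\le4\,\mathrm{cost}(R,q)\le8\,\mathrm{OPT}$.

For each ring, we build a tree, take its leaves as pieces, and repeat on the points set aside. Each repetition at least halves the number of points, so there are $O(L^2)$ trees in total. Summing over the trees proves both bounds. $\square$

*Proof of Lemma 7.* Fix $o\in B$, and write $r=r_B$, $D=\|c-o\|$ and $S=r+D$. Since $S\ge r+\mathrm{dist}(c,B)$, it suffices to achieve $\beta\le4\eta^2\,\mathrm{OPT}\cdot r/S$.

**Cheap pieces.** We store $o$ and $|B|$. The answer is $|B|u$, where $u=(c-o)/D$, or $u=0$ if $D=0$. As $\|u\|\le1$, the vector $u$ is a $\beta_p$-subgradient of $\|\cdot-p\|$ at $c$, with $\beta_p=\|c-p\|-\langle u,c-p\rangle\le2r$. For $D>0$ we also have
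$$\|c-p\|\le\frac{\|c-p\|^2+D^2}{2D}=\langle u,c-p\rangle+\frac{\|p-o\|^2}{2D}.$$
Hence $\beta_p\le\min(2r,r^2/(2D))\le4r^2/S$. Summing over $B$ and using $|B|r\le\eta^2\,\mathrm{OPT}$ gives the claim.

**Fat pieces with $k_B>1$.** Let $a=\tau^3/32$, and apply Lemma 4 with $\lambda=a/(2k_B)$. This takes $\tilde O(dk_B)$ bits. With $F=\mathrm{cost}(B,\cdot)$, it yields $g$ such that $\|g-\nabla F(c)\|\le\lambda|B|r^2/S^2$.

Take any $x$ of length $t>0$, and let $\mathcal L$ be the line through $c$ in direction $x$. For a point $p\in B$ not on $\mathcal L$, put $u=(c-p)/\|c-p\|$ and $w=c+x-p$. Then
$$\|w\|-\|c-p\|-\langle u,x\rangle=\|w\|-\langle u,w\rangle\ge\frac{\|w\|^2-\langle u,w\rangle^2}{2\|w\|}=\frac{t^2\,\mathrm{dist}(p,\mathcal L)^2}{2\|w\|\,\|c-p\|^2}.$$
Here $\|c-p\|\le S$ and $\|w\|\le S+t$. We use this bound for the at least $\tau|B|$ points with $\mathrm{dist}(p,\mathcal L)\ge\tau r/4$, and convexity for the others. This gives
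$$F(c)+\langle g,x\rangle-F(c+x)\le\frac{|B|r^2}{S^2}\Big(\lambda t-\frac{at^2}{S+t}\Big).$$
For $t\ge S$, the bracket is at most $0$, because $\lambda\le a/2$. For $t\le S$, it is at most $\lambda t-at^2/(2S)\le\lambda^2S/(2a)\le S/k_B^2$. So we may take $\beta=|B|r^2/(k_B^2S)=\eta^2\,\mathrm{OPT}\cdot r/S$. $\square$

*Proof of Theorem 1.* We verify the hypothesis of Lemma 1, and then rescale $\varepsilon$. Sets of diameter 0 are stored exactly.

For $z=1$, we store the strings of Lemma 7 for all pieces of Lemma 6. This takes $\tilde O(d/\eta)$ bits. The sum of their answers is an $O(L^4\eta^2\,\mathrm{OPT})$-subgradient. Since $\mathrm{OPT}\le\mathrm{cost}(A,c)$, it suffices to take $\eta$ a small multiple of $\sqrt\varepsilon/L^2$.

For $z>1$, let $q$ minimize $\sum_p\|p-q\|^{z-1}$ among the input points. For any $c$, the input point $q'$ nearest to $c$ satisfies $\|p-q'\|\le2\|p-c\|$ for all $p\in A$. Hence
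$$\sum_p\|p-q\|^{z-1}\le2^{z-1}\sum_p\|p-c\|^{z-1}.\tag{2}$$
Apply Lemma 4 to each of the $O(L)$ rings $\{p:2^{i-1}<\|p-q\|\le2^i\}$, with $o=q$ and $r=2^i$. The error per point $p$ of the ring is at most
$$\lambda(2^i+\|c-q\|)^{z-1}\le\lambda(3\|p-q\|+\|p-c\|)^{z-1}.$$
By (2), the total error is $O(\lambda)\sum_p\|p-c\|^{z-1}$. We conclude by Lemma 5, taking $\lambda$ a small multiple of $\sqrt\varepsilon$. $\square$

## D Proof of Theorem 2

*Proof of Lemma 8.* We keep $\hat T$ in factored form. After a term is added, its rank is at most $\ell$. Subtract the $\ell$-th singular value $\sigma$ (possibly $0$) from each of the top $\ell$ singular values. This changes $\hat T$ by $\sigma$ in operator norm and lowers its nuclear norm by $\ell\sigma$. Adding a term raises the nuclear norm by at most $\|x_t\|\|\phi_t\|$. The subtracted values therefore sum to at most $\frac1\ell\sum_t\|x_t\|\|\phi_t\|$. $\square$

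*Proof of Lemma 9.* Fix $t$, and consider the $\lfloor\eta t\rfloor+1$ points nearest to $m$ among the first $t$. With probability at least $1-e^{-CL}$, one of them is an anchor. By a union bound over $t$, the following holds with probability $0.99$.

$(*)$ For every $t$, an open ball around $m$ that contains no anchor among the first $t$ points contains at most $\eta t$ of these points.

Every anchor lies in $V$, and so has distance at least $\|Pm\|$ from $m$. Item 1 thus follows from $(*)$ with $t=n$.

For item 2, fix a power of two $\rho$. Suppose there are $b>0$ bad points with $\|x_p\|\in(\rho/2,\rho]$, and let the last of them, $p$, arrive at time $t$. All $b$ points lie in the open ball of radius $\rho/4$ around $m$. Every anchor up to time $t$ has distance at least $\|x_p\|-D_p>3\rho/8$ from $m$.

By $(*)$, we have $b\le\eta t$, and at least $t/2$ points lie outside the ball. The latter implies $M_y\ge\frac t2(\rho/4)^y$. Hence $b\rho^y\le2\cdot4^y\eta M_y$. Summing over the $O(L)$ values of $\rho$ proves item 2. $\square$

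*Proof of Lemma 10.* With probability $0.99$, the map $\Pi$ preserves all distances $D_p$ up to a factor $1\pm\eta$. Also, $\mathbb E[2^i\|o_i-m\|^{z-1}]\le M_{z-1}$ whenever $2^i\le n$. By Markov's inequality, with probability $0.99$,
$$\sum_{i:\,2^i\le n}2^i\|o_i-m\|^{z-1}\le O(L)\,M_{z-1}.\tag{3}$$
Fix $\Pi$ and the anchors so that these two events and $(*)$ hold.

For a group $B=(i,\rho,R)$, let $S_B$ be $R+\|o_i-m\|$ rounded up to a power of two. Since $o_i$ is an anchor, $\rho\le R\le S_B$. Every $p\in B$ satisfies $D_p\le S_B\le4D_p+6\|o_i-m\|$. At most $2^i$ points have a given index $i$, so (3) implies
$$\sum_B|B|\,S_B^{z-1}\le O(L)\,M_{z-1}.\tag{4}$$

For the group $B$, we use only the sketch with $S=S_B$. Let $\nu$, $K$, $\phi$ and $\hat T$ be the objects belonging to it, and let $T=\sum_{p\in B}x_p\phi(p)^\top$. By Lemma 2, $\rho\|\nu\|\le\tilde O(S_B^{z-1})$.

Let $\psi$ be the vector $\|\nu\|\phi(m)$, with its $j$-th pair of coordinates multiplied by the sign of $\nu$ at $\theta_j$. Then $\|\psi\|=\|\nu\|$. Moreover, $\langle\phi(p),\psi\rangle$ is an average of $s$ independent terms, each bounded by $\|\nu\|$ and with mean
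$$K_p:=K(\|\Pi(p-m)\|).$$
In particular, $\mathbb E|K_p-\langle\phi(p),\psi\rangle|\le\eta\|\nu\|$. Since $P\hat T=0$,
$$\Big\|\sum_{p\in B}K_p\,Px_p\Big\|\le\|T-\hat T\|\,\|\psi\|+\rho\sum_{p\in B}|K_p-\langle\phi(p),\psi\rangle|.$$
The first term is at most $\eta|B|\rho\|\nu\|$ by Lemma 8, and the second obeys the same bound in expectation. We sum over the groups and use (4) and Markov's inequality. With probability $0.99$,
$$\Big\|\sum_{p:\,x_p\neq0}K_p\,Px_p\Big\|\le\tilde O(\eta)\,M_{z-1}.\tag{5}$$

It remains to compare $K_p$ with the true weight. A good point with $x_p\ne0$ has $D_p\in[\rho/8,S_B]$, so $K_p=(1\pm O(\eta))D_p^{z-2}$. As $\|x_p\|\le4D_p$, replacing $K_p$ by $D_p^{z-2}$ for all good points changes the sum in (5) by $O(\eta)M_{z-1}$.

A bad point has $\|\Pi(p-m)\|\le\rho/2$, so Lemma 2 gives $|K_p|\|x_p\|\le\tilde O(\|x_p\|^{z-1})$. By Lemma 9, removing all bad points changes the sum by $\tilde O(\eta)M_{z-1}$. $\square$

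*Proof of Lemma 11.* Let $\delta=\|Pm\|$ and $c=m-Pm$. We may assume $\delta>0$. Then $m$ is not an anchor, so every good point has $D_p>0$. Put $W=\sum_{p\ \mathrm{good}}D_p^{z-2}$. By Lemma 9, the bad points account for at most a fraction $O(L\eta)\le1/2$ of $M_y$, for each $y\in[0,z]$.

Since $m$ is optimal, there are subgradients $zg_p$ of the functions $\|\cdot-p\|^z$ at $m$ with $\sum_pg_p=0$. Here $g_p=D_p^{z-2}(m-p)$ if $D_p>0$, and always $\|g_p\|\le D_p^{z-1}$. Applying $P$ and using $Pp=Px_p$ gives
$$W\cdot Pm=\sum_{p\ \mathrm{good}}D_p^{z-2}Px_p-\sum_{p\ \mathrm{bad}}Pg_p.$$
Hence $W\delta\le\tilde O(\eta)M_{z-1}$ by Lemma 10. By Cauchy-Schwarz, $M_{z-1}\le2\sum_{p\ \mathrm{good}}D_p^{z-1}\le2\sqrt{WM_z}$. Therefore
$$W\delta^2\le\tilde O(\eta^2)\,M_z.\tag{6}$$
We have $\mathrm{cost}(A,c)-\mathrm{OPT}=\sum_pE_p$, where $E_p=\|c-p\|^z-D_p^z-z\langle g_p,c-m\rangle$.

**Case $z>2$.** Taylor's theorem gives $E_p\le O(D_p^{z-2}+\delta^{z-2})\,\delta^2$. Item 1 of Lemma 9 gives $n\delta^{z-2}\le2M_{z-2}$, and $M_{z-2}\le2W$. So $\sum_pE_p=O(W\delta^2)$, and (6) completes this case.

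**Case $z\le2$.** For good points, concavity of $t\mapsto t^{z/2}$ gives $E_p\le D_p^{z-2}\delta^2$. Their total is bounded by (6).

Every point also satisfies $E_p=O(\delta^z)$. For $z=1$ this is the triangle inequality, and for $z>1$ it holds because the gradient is $(z-1)$-Hölder. By Markov's inequality, at least $n/4$ good points have $D_p^z\le4M_z/n$, so $W\ge\frac n4(4M_z/n)^{(z-2)/z}$. With (6), this gives $\delta\le\tilde O(\eta)(M_z/n)^{1/z}$. The $O(L\eta n)$ bad points therefore contribute $\tilde O(\eta^{1+z})M_z\le\tilde O(\eta^2)M_z$. $\square$

*Proof of Theorem 2.* We use two known results.

- A scaled sign matrix with $O(\zeta^{-2}b)$ rows and $O(b)$-wise independent entries preserves the norm of a fixed vector up to a factor $1\pm\zeta$, with probability $1-e^{-b}$ (Clarkson & Woodruff (2009)). It is stored in $O(b)$ words. By the usual net argument, $b=O(k+L)$ suffices to preserve all norms on $n$ fixed $k$-dimensional subspaces with probability $0.99$.
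- For a stream in $\mathbb R^{d'}$, one can maintain a weighted subset that preserves the cost of every center up to a factor $1\pm\varepsilon$, with probability $0.99$. This takes polynomial time and $\mathrm{poly}(d',1/\varepsilon,L)$ words (Feldman & Langberg (2011), with the merge and reduce scheme of Har-Peled & Mazumdar (2004)).

The expected number of anchors is $O(L^2/\eta)$, and we abort if this bound is exceeded by a factor 100. There are $O(L^4)$ sketches, each of rank less than $\ell$. Thus $\dim V\le\tilde O(1/\eta)$, and the anchors and sketches take $\tilde O((d+s)/\eta)$ words. The features, the maps $\Pi,\Pi'$ and the coreset take $\mathrm{poly}(L/\varepsilon)$ words.

By Lemma 11 and the choice of $\eta$, the subspace $V$ contains a $(1+\varepsilon)$-approximation. It is independent of $\Pi'$. So with probability $0.99$, the map $\Pi'$ preserves norms up to $1\pm\varepsilon$ on all subspaces $V+\mathbb Rp$ with $p\in A$. Then $\mathrm{cost}(\Omega,\Pi'c)=(1\pm O(\varepsilon))\,\mathrm{cost}(A,c)$ for all $c\in V$.

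Step 7 is a convex problem and can be solved to a factor $1+\varepsilon$ in polynomial time. Its output is a $(1+O(\varepsilon))$-approximation. The failure probabilities sum to less than $1/10$, and rescaling $\varepsilon$ completes the proof. $\square$

We have described the algorithm over the reals. The proof tolerates an error $\eta$ in each feature vector, and an error $\eta/n$ in nuclear norm in each update of a sketch. The stored numbers can therefore be rounded to $O(L)$ bits.

## E Lower Bound

We first show that Bob can add points that make an approximate solution reveal the direction of a gradient.

**Lemma 12.** *There is a constant $\alpha=\alpha(z)>0$ with the following property. Let $d\ge2$, and let $E$ be a multiset of points at distance at least 1 from $c_0$. Let $g=\nabla\mathrm{cost}(E,c_0)\ne0$, and let $H$ be an integer with $H\ge\sum_{p\in E}\|p-c_0\|^{z-2}$ and $H\ge\|g\|/\alpha$. Add $H$ copies of each of $c_0\pm e_1$ and $c_0\pm e_2$ to $E$, and let $F$ be the resulting cost function. If $F(c)\le\min F+\alpha\|g\|^2/H$, then $c\ne c_0$ and*
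$$\langle-g,c-c_0\rangle\ge\alpha\|g\|\|c-c_0\|.$$

*Proof.* The added points do not change the gradient at $c_0$. With $u=x/\|x\|$, the Hessian of $\|x\|^z$ lies between $z\|x\|^{z-2}(I-uu^\top)$ and $z^2\|x\|^{z-2}I$.

Within distance $1/10$ of $c_0$, the unit vectors towards $c_0+e_1$ and $c_0+e_2$ have inner product at most $1/2$ in absolute value. On this ball we therefore have $\mu HI\preceq\nabla^2F\preceq\Lambda HI$, for constants $0<\mu\le1\le\Lambda$ that depend only on $z$. Set $\alpha=\mu/(20\Lambda)$.

The step $-g/(\Lambda H)$ from $c_0$ stays in the ball and decreases $F$ by at least $\|g\|^2/(2\Lambda H)$. Hence $F(c)\le F(c_0)-\|g\|^2/(4\Lambda H)$. By convexity, $\langle-g,c-c_0\rangle\ge\|g\|^2/(4\Lambda H)$.

On the sphere of radius $2\|g\|/(\mu H)\le1/10$ around $c_0$, we have $F\ge F(c_0)$. By convexity again, $\|c-c_0\|\le2\|g\|/(\mu H)$. The two bounds imply the claim. $\square$

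*Proof of Theorem 3.* Assume for now that $d$ exceeds a large constant. Let $b=\Omega(d)$ be the largest perfect square that is at most $d/2$. Alice receives independent uniform vectors $x_1,\dots,x_k\in\{\pm b^{-1/2}\}^b$, placed in the last $b$ coordinates. Bob receives an index $j\le k$. Let $Q$ be a large constant. Both instances below become integral after scaling by $\sqrt b$.

**High dimensions.** Let $k\le d/2$ be a small constant times $\varepsilon^{-1/2}$. Alice takes $Q$ copies of each point $\pm(e_i+x_i)$. At $c_0=e_j$, her gradient is
$$zQ\big(5^{z/2-1}-1\big)\,x_j+2zQ\big((k-1)3^{z/2-1}+5^{z/2-1}\big)\,e_j.$$
The coefficient of $x_j$ is nonzero exactly when $z\ne2$. Bob cancels the second term, up to an error of norm at most $z$, with $O(k)$ copies of $2e_j$. He then adds the points of Lemma 12 with $H=\Theta(k)$.

We have $\|g\|=\Theta(1)$ and $\mathrm{OPT}=O(k)$. By the choice of $k$, it follows that $\varepsilon\,\mathrm{OPT}\le\alpha\|g\|^2/H$.

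**The median.** Let $k$ be a small constant times $(\varepsilon\log\varepsilon^{-1})^{-1/2}$, and let $J=\lceil Q\log k\rceil$. Alice takes $Q$ copies of each point $Jie_1+x_i$ and of each point $(Ji+1)e_1-x_i$. Let $c_0=Jje_1$ and $f(t)=(1+t^2)^{-1/2}$. The part of her gradient at $c_0$ that is orthogonal to $e_1$ equals
$$-Q\sum_i\big(f(J(i-j))-f(J(i-j)+1)\big)\,x_i.$$
The term $i=j$ is $-Q(1-2^{-1/2})x_j$. Since $|f'(t)|\le t^{-2}$, the other terms have total norm $O(Q/J^2)$.

The component along $e_1$ does not depend on the $x_i$, and its absolute value is at most $2Qk$. Bob cancels it, up to an error of at most 1, with at most $2Qk$ copies of one of the points $c_0\pm Jke_1$. The reciprocal distances to $c_0$ now sum to $O(Q(1+\log k/J))=O(1)$. So he can add the points of Lemma 12 with $H=\Theta(1)$.

Here $\|g\|=\Theta(1)$ and $\mathrm{OPT}=O(Jk^2)$, so again $\varepsilon\,\mathrm{OPT}\le\alpha\|g\|^2/H$.

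**Counting information.** In both instances, for large $Q$, the vector $g/\|g\|$ is within distance $\alpha/2$ of $x_j$ or of $-x_j$, with a sign known to Bob. By Lemma 12, with probability at least $2/3$ he obtains a unit vector $v$ with $\langle v,x_j\rangle\ge\alpha/2$.

If $v$ and $x_j$ were independent, Hoeffding's inequality would bound the probability of this event by $e^{-\alpha^2b/8}$. By the data processing inequality,
$$I(x_j;\text{message}\mid\text{shared coins})\ge I(x_j;v)\ge\frac23\cdot\frac{\alpha^2b}8-\ln2=\Omega(d).$$
This holds for every $j$, and the $x_j$ are independent. The message therefore has $\Omega(kd)$ bits, which is the claimed bound in both cases.

**Bounded dimension.** Since $\varepsilon$ is small, it remains only to treat $z=1$ and $d=O(1)$. Alice takes the points $p_i=(4i+\xi_i)e_1$ for $i\le k$, with independent uniform signs $\xi_i$. Bob adds $k-j$ copies of the origin and $j-1$ copies of $(4k+4)e_1$.

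There are now $k-1$ points on each side of $p_j$. Pairing them shows that every center $c$ costs at least $\mathrm{OPT}+\|c-p_j\|$. Since $\mathrm{OPT}=O(k^2)$, taking $k$ a small constant times $\varepsilon^{-1/2}$ forces any $(1+\varepsilon)$-approximation to satisfy $\|c-p_j\|<1$, and this reveals $\xi_j$. The message thus carries $\Omega(1)$ information about each of the $k$ independent signs, and so has $\Omega(\varepsilon^{-1/2})$ bits. $\square$
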